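# Fully-Corrective Boosting with Squared Hinge without Early Stopping: Sharp Halting Time and Near-Optimal Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully-corrective greedy boosting with the squared hinge loss has been analyzed under early stopping. If it is never stopped, it halts by itself as soon as the selected weak learners separate the sample. We determine when this happens for $m$ noisy samples and a Gaussian dictionary of size $n=m^{a+o(1)}$, $a>1$. The number of iterations is $(\tau+o(1))\,m/\log(n/m)$, where $\tau$ is given by a mean-field recursion and lies between two explicit constants. For random labels, $\log 2\le\tau\le 0.718$, so asymptotically the algorithm uses at most 3.6% more weak learners than the sparsest separating classifier. With the square loss, the same scheme misses the optimum by an unbounded factor. For every noisy sparse single-index label law, the squared hinge is optimal up to an absolute constant. Finally, if labels are flipped with probability $p$, the halted classifier has test error of exact order $p^{1/3}$.

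## I. Introduction

Boosting builds a classifier by adding weak learners one at a time [2], and can be viewed as coordinate descent on an empirical risk [3]. The fully-corrective greedy (FCG) update refits all coefficients after each selection [4]. Zeng, Zhang and Lin [1] combined this update with the squared hinge loss. They derived learning rates for the resulting method, FCGBoosting, when it is stopped after about $\sqrt{m/\log m}$ iterations. In their comparison of update schemes, its main advantage was the small number of weak learners that it selects.

This pairing of update and loss has a further property. The squared hinge vanishes on margins larger than one, and the FCG update can rescale the estimator freely. Hence the risk becomes exactly zero at the first iteration at which the selected weak learners separate the sample. This raises a natural question: *when does FCGBoosting halt, how far is its output from the sparsest separating classifier, and how well does that output predict?*

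We study this question for a Gaussian dictionary, with $L=\log(n/m)$. Existing results do not settle it.

- **General convergence bounds.** The classical bound for weak learners of edge $\gamma$ is $O(\gamma^{-2}\log m)$ iterations [2]. For random labels $\gamma$ is of order $\sqrt{L/m}$, so this is of order $m$. It is no better than taking about $m/2$ arbitrary features [5]. The $O(1/k)$ rates in [1], [4] give less.
- **High-dimensional asymptotics.** Sharp results for greedy boosting concern its small-step limits, the maximum $\ell^1$-margin classifier [6], [7] and basis pursuit [8], or a fixed number of iterations [9].
- **Sparse separation.** Xu, Ohzeki and Kabashima [10] study the sparsest separator of random labels by the replica method, and test a greedy heuristic without a guarantee.

The closest result in spirit is due to Venkataramanan, Sarkar and Tatikonda [11]. They show that a greedy least squares encoder attains the Gaussian rate-distortion function, using a fresh dictionary and a preset coefficient at every step.

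FCGBoosting is harder to follow for two reasons. First, it reuses one dictionary for about $m/L$ iterations, each with a nonlinear refit. We show that the observed correlations account for almost all of the entropy of the greedy choices, which forces the rest of the selected data to look Gaussian. Second, a limit theorem cannot distinguish small risk from zero risk. We control the last iterations through an identity special to the squared hinge: the mean of the residual equals its mean square.

Our contributions are as follows.

- *Optimization side:* The halting time is $(\tau+o(1))m/L$ for a deterministic constant $\tau$.
- *Sparsity side:* This is optimal up to an absolute constant among all separating classifiers, and up to 3.6% for random labels. The square loss has no such guarantee.
- *Statistical side:* The overfitting of the output is tempered in the sense of [14] and is not benign. Under uniform label noise it follows a cube-root law.

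Section II describes the method and its mean-field version. Section III states the main results, and Section IV treats two examples. Section V contains the proofs, and Section VI concludes.

## II. The Method

### A. FCGBoosting without early stopping

Let $D=\{(x_i,y_i)\}_{i=1}^m$ be a sample with $y_i\in\{-1,1\}$, and let $g_1,\dots,g_n$ be the weak learners. Let $A$ be the matrix with entries $y_ig_j(x_i)$ and columns $A_j$. On $\mathbb R^m$ we use $\langle u,z\rangle_m=m^{-1}\sum_iu_iz_i$ and its norm $\|\cdot\|_m$. For a coefficient vector, $|\beta|$ is the Euclidean norm and $\|\beta\|_0$ is the size of the support. We write $t_\pm=\max\{\pm t,0\}$. The empirical squared hinge risk of the combination with coefficients $\beta$ is $\|(\mathbf 1-A\beta)_+\|_m^2$.

**Algorithm 1.** Start with $T_0=\emptyset$ and $\beta_0=0$. At step $k=0,1,\dots$:

1. Put $r_k=(\mathbf 1-A\beta_k)_+$. If $r_k=0$, set $K=k$ and output the combination $f_{D,K}$ with coefficients $\beta_K$.
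2. Let $j_k$ be the first index maximizing $|\langle A_j,r_k\rangle_m|$, and put $T_{k+1}=T_k\cup\{j_k\}$.
3. Let $\beta_{k+1}$ be any minimizer of the risk among vectors supported on $T_{k+1}$.

This is Algorithm 1 of [1] for the dictionary $\{\pm g_j\}$, with exact refits. We compare the halting time $K$ with

$$K_{\min}=\min\{\|\beta\|_0:\ (A\beta)_i>0\text{ for all }i\}\le K .$$

### B. Mean-field recursion

Let $V$ be a square integrable random variable that takes both signs. Let $\xi_0,\xi_1,\dots$ be independent standard normal variables, independent of $V$. Fix $h>0$. For $\ell=0,1,\dots$, let $Z_\ell$ minimize $\mathbb E(1-Z)_+^2$ over $\mathrm{span}\{V,G_0,\dots,G_{\ell-1}\}$, and put

$$R_\ell=(1-Z_\ell)_+,\qquad \sigma_\ell^2=\mathbb ER_\ell^2,\qquad G_\ell=\xi_\ell+\sqrt h\,R_\ell/\sigma_\ell. \tag{1}$$

Every nontrivial combination of $V,G_0,\dots,G_{\ell-1}$ is negative with positive probability. Hence the objective is coercive, the minimum is attained, and $\sigma_\ell>0$.

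The variable $V$ will represent the margin of the true signal. The variable $G_\ell$ will represent a block of $hm/(2L)$ irrelevant weak learners, chosen for their correlation with the residual. Define

$$\tau(h,\epsilon)=\frac h2\min\{\ell:\sigma_\ell^2<\epsilon\}.$$

## III. Halting Time and Generalization Error Analysis

The sample is drawn independently from the law of $(x,y)$, and $\eta(x)=\mathbb P[y=1\mid x]$. We write $\mathcal R$ for the misclassification error and $f_c$ for the Bayes rule. Limits are taken as $m\to\infty$, and "whp" means with probability tending to one.

**Assumption 1.** We have $x\sim N(0,I_n)$, the weak learners are the coordinates of $x$, and $n=m^{a+o(1)}$ for a fixed $a>1$.

The polynomial size follows [1]. The weak learners in [1] are bounded, whereas we use the Gaussian model of [6]–[8].

**Assumption 2.** We have $\eta(x)=\eta_0(\langle\theta,x\rangle)$ for a fixed measurable $\eta_0:\mathbb R\to[0,1]$ and a unit vector $\theta$ with $d:=\|\theta\|_0=o(m/L)$. The variable $V=y\langle\theta,x\rangle$ takes both signs with positive probability.

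The last condition says that no halfspace through the origin classifies the population perfectly. The law of $V$ depends only on $\eta_0$.

**Theorem 1.** *Under Assumptions 1 and 2, the limit $\tau=\lim_{\epsilon\downarrow0}\limsup_{h\downarrow0}\tau(h,\epsilon)$ exists and is finite, and*

$$\frac{K\log(n/m)}{m}\longrightarrow\tau\quad\text{in probability.}$$

To locate $\tau$, let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\psi=-\log\Phi$. With $\xi$ standard normal and independent of $V$, define

$$\mathcal H(w)=\mathbb E\,\psi(wV),\qquad H=\min_{w\in\mathbb R}\mathcal H(w)>0,$$

$$Q(s)=\inf_{\alpha\in\mathbb R,\ \gamma\ge0}\mathbb E\big(1-\alpha V-\gamma(\sqrt s+\xi)\big)_+^2,\qquad \kappa=\frac12\int_0^\infty Q(s)\,ds .$$

Thus $H$ is the least probit risk. The quantity $Q(s)$ is the least squared hinge risk given one extra Gaussian feature with signal-to-noise ratio $s$.

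**Theorem 2.** *Under Assumptions 1 and 2, whp $K_{\min}\ge(H-o(1))m/L$. Moreover,*

$$H\le\tau\le\kappa\le C_0H$$

*for an absolute constant $C_0$. In particular, whp $K\le(\kappa/H+o(1))K_{\min}$.*

The algorithm needs no knowledge of $\theta$ or $\eta_0$ to achieve this. The next theorem describes the cost of fitting the noise.

**Theorem 3.** *Under Assumptions 1 and 2, whp*

$$\mathcal R(\mathrm{sgn}f_{D,K})\le1-e^{-\tau}+o(1).$$

*Unless $\eta_0=1/2$ almost everywhere, there is also a constant $c(\eta_0)>0$ such that whp $\mathcal R(\mathrm{sgn}f_{D,K})-\mathcal R(f_c)\ge c(\eta_0)$.*

The upper bound has the form of an Occam bound, as used for interpolating rules in [15]. The lower bound contrasts with the maximum $\ell^1$-margin classifier, which can overfit benignly on Gaussian data [7]. A related cost of sparsity is known in regression [17].

## IV. Toy Examples

### A. Random labels

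Let $M_j(z)=\mathbb E(z-\xi)_+^j$, so that $M_1=\varphi+z\Phi$ and $M_2=zM_1+\Phi$.

**Corollary 1.** *If $\eta_0\equiv1/2$, then*

$$\log2=H\le\tau\le\kappa=\int_{\mathbb R}\frac{\Phi\,(\Phi^2-\varphi M_1)}{M_1M_2}\,dz\le1 .$$

Numerical quadrature gives $\kappa\approx0.7178$, while $\log2\approx0.6931$. Hence whp $K\le1.036\,K_{\min}$.

There is a reason why the two constants are close. Suppose that a uniform label $y$ is observed through $\sqrt s\,y+\xi$. The least squared hinge risk over all measurable predictors equals the minimum mean square error $\mathrm{mmse}(s)$. The identity of Guo, Shamai and Verdú [13] gives $\frac12\int_0^\infty\mathrm{mmse}(s)\,ds=\log2$. The constant $\kappa$ is the same integral with the predictor restricted to be linear.

The learning rate in [1, Theorem 1] is of the same order as that for the square loss. The present question separates the two losses.

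**Theorem 4.** *Let Assumption 1 hold with $\eta_0\equiv1/2$, and run Algorithm 1 with the square loss, that is, without positive parts. For every fixed $M$, whp none of the iterates with $1\le k\le Mm/L$ classifies the sample correctly.*

### B. Uniform label noise

**Corollary 2.** *Suppose that $y$ equals $\mathrm{sgn}\langle\theta,x\rangle$, flipped independently with a fixed probability $p\in(0,1/2]$. There are absolute constants $c,C>0$ such that $cp^{1/3}\le\tau\le Cp^{1/3}$ and whp*

$$cp^{1/3}\le\mathcal R(\mathrm{sgn}f_{D,K})\le Cp^{1/3}.$$

The Bayes error here is $p$. A cube-root upper bound with logarithmic factors is known for AdaBoost under adversarial label corruption [16]. For FCGBoosting the cube root is the exact order, even though the noise is random.

## V. Proofs

Constants $c,C$ may change from line to line and may depend on $a$. We use the following standard facts [18]. A $B$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2B^2)}$. The unit sphere of $\mathbb R^k$ has a $t$-net with at most $(3/t)^k$ points for $t\le1$. We also note that, for fixed $M$,

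$$\binom nk(3L)^k\le e^{kL+o(m)}\quad\text{uniformly in }k\le Mm/L. \tag{2}$$

Put

$$\lambda=\sqrt{2L/m},\qquad v=A\theta,\qquad \mathcal E_k=\|r_k\|_m^2,\qquad u_k=r_k/\|r_k\|_m .$$

Let $q_k=\pm A_{j_k}$, with the sign chosen so that $\langle q_k,u_k\rangle_m\ge0$.

An index is a *signal* index if it lies in the support of $\theta$, and a *noise* index otherwise. Step $k$ is a *noise step* if $j_k$ is a noise index. The entries of $v$ are independent copies of $V$. By symmetry of the Gaussian law, the restriction of $A$ to $\theta^\perp$ is a standard Gaussian matrix independent of $v$.

Almost surely $A$ has rank $m$, even after one column is deleted. The residual $r_k$ is then orthogonal to the old columns but not to the new one. So the selected columns are linearly independent, and $K\le m$.

### A. Residual identities and Gaussian estimates

**Lemma 1.** *Let $W'\subset W$ be subspaces of $L^2$ of a probability space. Let $Z'$ and $Z$ minimize $\mathbb E(1-\cdot)_+^2$ over $W'$ and $W$, with residuals $R'=(1-Z')_+$ and $R=(1-Z)_+$. Then*

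$$R\perp W,\qquad \mathbb ER=\mathbb ER^2\le\mathbb ERR'.$$

*Proof.* The first claim is the optimality condition. It gives $\mathbb ER^2=\mathbb ER(1-Z)=\mathbb ER$ and $\mathbb ERR'\ge\mathbb ER(1-Z')=\mathbb ER$. ∎

Taking $W'=W$ shows that the residual does not depend on the choice of minimizer. For Algorithm 1 and $s\le k<K$, the lemma gives

$$\langle u_k,\mathbf 1\rangle_m=\sqrt{\mathcal E_k},\qquad \|u_s-u_k\|_m^2\le2-2\sqrt{\mathcal E_k/\mathcal E_s}\le\log(\mathcal E_s/\mathcal E_k). \tag{3}$$

Since $u_k\ge0$ and $\|u_k\|_m=1$, the first identity implies $\mathcal E_k\ge1/m$.

**Lemma 2.** *The following hold whp.*

*(a) We have $\max_j\|A_j\|_m\le1+o(1)$, and $\max_j|\langle A_j,u\rangle_m|\ge(1-o(1))\lambda\|u\|_m$ for all $u\in\mathbb R^m$.*

*(b) For every noise step $k$ and every $s\le k$,*

$$\langle q_k,u_k\rangle_m\le C\lambda,\qquad|\langle q_k,u_k-u_s\rangle_m|\le C\lambda\|u_k-u_s\|_m .$$

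*(c) Fix $M,\nu>0$. For constants $c,C$ depending on $M$ and $\nu$, every $\beta$ with $\|\beta\|_0\le Mm/L$ satisfies $\|A\beta\|_m\le C|\beta|$, and at most $\nu m$ entries of $A\beta$ have modulus less than $c|\beta|$.*

*Proof.* (a) The first claim follows from concentration. The second is an inradius bound of Gluskin type [12]. Fix $\epsilon\in(0,1)$ and a unit vector $u$. The probability that all noise columns satisfy $|\langle A_j,u\rangle_m|\le(1-\epsilon)\lambda$ is at most

$$\exp\big(-(n-d)\,\mathbb P[|\xi|>(1-\epsilon)\sqrt{2L}]\big)\le\exp(-me^{\epsilon L})$$

for large $m$. Take a union bound over a $1/m$-net of at most $(3m)^m$ points. The net error is at most $2/m=o(\lambda)$.

(b) For a noise index $j$, run the algorithm with column $j$ deleted. This run is independent of $A_j$. Its residuals agree with the true ones up to and including the step at which $j$ is selected. Apply the Gaussian tail bound to the inner products of $A_j$ with the normalized residuals of this run and with their differences. There are $O(nm^2)$ such variables in total, and $\log n\le CL$.

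(c) Take a $1/L$-net of the unit sphere on each support of size $\lfloor Mm/L\rfloor$. By (2) there are at most $e^{Mm+o(m)}$ points. At each of them, the numbers $|(A\beta)_i|=|\langle x_i,\beta\rangle|$ are independent and half-normal. For large $C$, the event $\|A\beta\|_m>C/2$ has probability at most $e^{-(M+1)m}$. The probability that $\nu m/2$ entries are below $2c$ in modulus is at most $2^m(2c)^{\nu m/2}$, which obeys the same bound for small $c$.

The usual net argument now gives $\|A\beta\|_m\le C|\beta|$ for all sparse $\beta$. Consequently, moving a unit vector to the net changes only $o(m)$ entries by more than $c$. ∎

### B. The last iterations

The next proposition shows that small risk is quickly followed by zero risk.

**Proposition 1.** *For each fixed $\epsilon\in(0,1]$, whp at most $C\epsilon\log(e/\epsilon)\,m/L$ steps $k<K$ have $\mathcal E_k\le\epsilon$. Here $C$ depends only on $a$. In particular, whp $K\le M_0m/L$ for a constant $M_0$.*

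*Proof.* Let $\delta>0$ be a small constant. Put $\epsilon_i=\epsilon e^{-i\delta^2}$ and $t_i=\sqrt{2\log(1/\epsilon_i)}$. Since $\mathcal E_k\ge1/m$ for $k<K$, only $O(\log m)$ values of $i$ matter.

Let $S$ be $N^{-1/2}$ times a signed sum of $N\ge1$ distinct noise columns. For a fixed choice of columns and signs, $S$ is standard Gaussian. Also $\mathbb E(|\xi|-t_i)_+^2\le e^{-t_i^2/2}=\epsilon_i$. There are at most $(2n)^N$ choices. By concentration, whp all $i$, $N$ and $S$ satisfy

$$\|(|S|-t_i)_+\|_m\le\sqrt{\epsilon_i}+C\lambda\sqrt N, \tag{4}$$

where $|S|$ is taken entrywise and $C$ does not depend on $\delta$.

The steps with $\epsilon_{i+1}<\mathcal E_k\le\epsilon_i$, if any, form an interval $[s,s']$. Suppose that $[s,s')$ contains $N\ge1$ noise steps, and let $S=N^{-1/2}\sum q_k$ over these steps. By (3) and Lemma 2(a),(b),

$$\langle S,u_s\rangle_m\ge(1/2-C\delta)\lambda\sqrt N .$$

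On the other hand, $\langle S,u_{s'}\rangle_m=0$ by the fully-corrective update. By (3), the vector $z=u_s-u_{s'}$ has $\|z\|_m\le\delta$, and its mean absolute entry is at most $2\sqrt{\epsilon_i}$. Hence (4) gives

$$(1/2-C\delta)\lambda\sqrt N\le\langle S,z\rangle_m\le2t_i\sqrt{\epsilon_i}+\delta\big(\sqrt{\epsilon_i}+C\lambda\sqrt N\big).$$

For small $\delta$, this yields $N\le C\epsilon_i\log(e/\epsilon_i)\,m/L$. Now sum over $i$. The signal steps and the endpoints $s'$ add at most $d+O(\log m)=o(m/L)$. ∎

### C. Mean-field approximation

Fix $\epsilon\in(0,1)$. In this subsection, constants may depend on $\epsilon$ but not on $h$. The step $h$ is small and stays fixed as $m\to\infty$.

Put $b=\lfloor h/\lambda^2\rfloor$, and let $k_\ell$ be the $(\ell b+1)$-st noise step. Call $\ell$ *live* if $k_\ell$ exists and $\mathcal E_{k_\ell}\ge\epsilon$. By Proposition 1, whp every live $\ell$ satisfies $\ell h\le3M_0$.

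**Proposition 2.** *For all sufficiently small $h$, whp every live $\ell$ satisfies $|\mathcal E_{k_\ell}-\sigma_\ell^2|\le Ch^{1/4}$.*

We need three lemmas. Put $F(\beta)=\frac12\|(\mathbf 1-A\beta)_+\|_m^2$.

**Lemma 3.** *There are $c,C,t_0>0$ such that whp the following holds whenever $\mathcal E_k\ge\epsilon$. We have $|\beta_k|\le C$. For every unit vector $\omega$ with $\|\omega\|_0\le(M_0+1)m/L$, the function $t\mapsto F(\beta_k+t\omega)$ has second derivative at least $c$ almost everywhere on $[0,t_0]$.*

*Proof.* Let $r=(\mathbf 1-A\beta_k-tA\omega)_+$. By Lemma 2(c), $\|r-r_k\|_m\le\epsilon/2$ if $t_0$ is small. By Lemma 1, $\langle r,\mathbf 1\rangle_m\ge\epsilon/2$, and clearly $\|r\|_m\le2$. By the Cauchy–Schwarz inequality, $r$ has at least $\epsilon^2m/16$ positive entries.

Lemma 2(c) with $\nu=\epsilon^2/32$ now bounds the second derivative $m^{-1}\sum_{i:r_i>0}(A\omega)_i^2$ from below. At $t=0$, the same estimate applied to $\beta_k$ gives $c|\beta_k|^2\le\|\mathbf 1-r_k\|_m^2\le4$. ∎

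**Lemma 4.** *Whp, if $\ell$ is live, then $k_{\ell+1}$ exists and $\|r_k-r_{k_\ell}\|_m\le C\sqrt h$ for $k_\ell\le k\le k_{\ell+1}$.*

*Proof.* Take $k\in[k_\ell,K]$ such that $[k_\ell,k)$ contains at most $b$ noise steps. On $T_k$, the gradient $\nabla F(\beta_{k_\ell})$ has at most $b+d$ nonzero coordinates. By the greedy rule and Lemma 2(b), each is at most $C\lambda$ in modulus. So its norm on $T_k$ is at most $C\sqrt h$.

Move from $\beta_{k_\ell}$ towards $\beta_k$ by the distance $t=\min\{t_0,|\beta_k-\beta_{k_\ell}|\}$. By convexity, the value of $F$ there is at most $F(\beta_{k_\ell})$. Lemma 3 therefore gives $ct^2/2\le C\sqrt h\,t$. For small $h$ this forces $t<t_0$, so $|\beta_k-\beta_{k_\ell}|\le C\sqrt h$.

By Lemma 2(c), $\|r_k-r_{k_\ell}\|_m\le C\sqrt h<\sqrt\epsilon$. In particular $k\ne K$, so $k_{\ell+1}$ exists. ∎

Let $J$ be live. For $\ell<J$, block $\ell$ consists of the $b$ noise steps in $[k_\ell,k_{\ell+1})$. Put

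$$S_\ell=b^{-1/2}\sum_{k\text{ in block }\ell}q_k=A\theta_\ell,\qquad\zeta_\ell=S_\ell-\sqrt h\,u_{k_\ell}.$$

Here $\theta_\ell$ has entries $\pm b^{-1/2}$ on the indices of block $\ell$, so $\theta,\theta_0,\dots,\theta_{J-1}$ are orthonormal. Lemmas 2(a),(b) and 4 give

$$\langle S_\ell,u_{k_\ell}\rangle_m\ge\sqrt h\,(1-C\sqrt h). \tag{5}$$

Let $\mathcal B_\ell$ be the space of vectors supported on the signal indices and the first $\ell$ blocks. Let $\mathcal F$ be the orthogonal complement of $\theta,\theta_0,\dots,\theta_{J-1}$ in $\mathcal B_J$.

The next lemma is the key step. In it, the sample is held fixed, $I$ is a uniform row index, and a vector $z\in\mathbb R^m$ is identified with the random variable $z_I$. Norms and inner products without a subscript are those of $L^2$.

**Lemma 5.** *There is a constant $C_2$ such that, with $\delta=C_2h^{1/4}$, whp the following holds for every live $J$. There is a coupling of $I$ with $(V,\xi_0,\dots,\xi_{J-1})$ under which*

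$$\|v-V\|^2+\sum_{\ell<J}\|\zeta_\ell-\xi_\ell\|^2\le\delta^2, \tag{6}$$

$$|\langle R_\ell,A\beta\rangle|\le\delta|\beta|\quad\text{for all }\ell\le J,\ \beta\in\mathcal F. \tag{7}$$

*Proof.* It suffices to treat each fixed $J\le3M_0/h$.

*Counting.* A *pattern* $\pi$ specifies a sequence of $J$ disjoint sets of $b$ noise indices, a sign for each of these indices, and a set $P_\ell$ of signal indices for each $\ell<J$. It does not record the order within a block. By (2), the number of patterns is at most

$$\Big(2^{b+d}\binom nb\Big)^J\le e^{mJh/2+o(m)}. \tag{8}$$

For a fixed pattern, define $S_\ell$ and $\mathcal F$ as above. Let $u_\ell^\pi$ be the normalized residual of the fit on $P_\ell$ and the first $\ell$ blocks, with $u^\pi_\ell=\mathbf 1$ if that residual vanishes. Put $\zeta_\ell=S_\ell-\sqrt h\,u_\ell^\pi$. For the pattern produced by the algorithm, $u_\ell^\pi=u_{k_\ell}$.

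*Change of measure.* For fixed $\pi$, the objects $v$, $A|_{\mathcal F}$, $S_0,\dots,S_{J-1}$ are independent, and all but $v$ are standard Gaussian. The vector $u_\ell^\pi$ is a function of $v$, $A|_{\mathcal F}$ and $S_0,\dots,S_{\ell-1}$. Therefore

$$\Lambda_\pi=\exp\Big(m\sum_{\ell<J}\big(\sqrt h\,\langle S_\ell,u_\ell^\pi\rangle_m-h/2\big)\Big)$$

is the density of a probability measure $\mathbb P_\pi$. Under $\mathbb P_\pi$, the pair $(v,A|_{\mathcal F})$ keeps its law, and the $\zeta_\ell$ are independent standard Gaussian vectors, independent of that pair.

By (5), the pattern produced by the algorithm satisfies

$$\Lambda_\pi\ge\exp(mJh/2-C_1m\sqrt h). \tag{9}$$

Let $\mathcal A_\pi$ be any events with $\mathbb P_\pi[\mathcal A_\pi]\le e^{-(C_1+1)m\sqrt h}$. By (8),

$$\mathbb P[\mathcal A_\pi\text{ and (9) hold for some }\pi]\le\sum_\pi e^{-mJh/2+C_1m\sqrt h}\,\mathbb P_\pi[\mathcal A_\pi]\to0. \tag{10}$$

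*Choice of events.* Let $W_\pi$ be the quadratic Wasserstein distance between the empirical law of the rows of $(v,\zeta_0,\dots,\zeta_{J-1})$ and the law of $(V,\xi_0,\dots,\xi_{J-1})$. Its conditional mean given $v$ under $\mathbb P_\pi$ is a function $\bar W(v)$ that does not depend on $\pi$. Since the dimension $J+1$ is fixed, convergence of empirical measures gives $\bar W(v)\to0$ in probability. The distance is $m^{-1/2}$-Lipschitz in $\zeta$, so

$$\mathbb P_\pi[W_\pi>\bar W(v)+\delta/2]\le e^{-m\delta^2/8}.$$

Use the optimal coupling, which is unique because the second law has a density. The vector $z_\ell=\mathbb E[R_\ell\mid I]\in\mathbb R^m$ is a function of $(v,\zeta)$, and $\|z_\ell\|_m\le1$. Under $\mathbb P_\pi$ it is independent of $A|_{\mathcal F}$. Hence the supremum of $\langle z_\ell,A\beta\rangle_m$ over unit vectors $\beta\in\mathcal F$ is stochastically at most $m^{-1/2}$ times the length of a standard Gaussian vector of dimension $\dim\mathcal F=o(m)$. Thus (7) fails with $\mathbb P_\pi$-probability at most $(J+1)e^{-m\delta^2/8}$.

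Take $C_2^2=8(C_1+2)$, and apply (10) to the union of these bad events. ∎

*Proof of Proposition 2.* Let $J$ be live, and use the coupling of Lemma 5. Define a linear map $\tilde A$ on $\mathcal B_J$ by

$$\tilde A\theta=V,\qquad\tilde A\theta_\ell=G_\ell,\qquad\tilde A=A\text{ on }\mathcal F,$$

and put $\tilde F(\beta)=\frac12\|(1-\tilde A\beta)_+\|^2$. For $\ell\le J$, let

$$D_\ell^2=\delta^2+\|v-V\|^2+\sum_{\ell'<\ell}\|S_{\ell'}-G_{\ell'}\|^2 .$$

On $\mathcal B_\ell$, the operator norm of $A-\tilde A$ is at most $D_\ell$. All gradients below are taken within $\mathcal B_\ell$.

Let $\tilde\beta\in\mathrm{span}\{\theta,\theta_0,\dots,\theta_{\ell-1}\}$ satisfy $\tilde A\tilde\beta=Z_\ell$. By Lemma 1 and (7), $|\nabla\tilde F(\tilde\beta)|\le\delta$. Only unselected signal indices contribute to $\nabla F(\beta_{k_\ell})$, so Lemma 2(b) gives $|\nabla F(\beta_{k_\ell})|\le C\lambda\sqrt d\le\delta$ for large $m$.

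If $\tilde\beta\ne\beta_{k_\ell}$, let $\omega$ be the unit vector pointing from $\beta_{k_\ell}$ to $\tilde\beta$. Put $t=\min\{t_0,|\tilde\beta-\beta_{k_\ell}|\}$ and $\beta'=\beta_{k_\ell}+t\omega$. Lemma 3 and the convexity of $\tilde F$ give

$$\partial_\omega F(\beta')\ge ct-\delta,\qquad\partial_\omega\tilde F(\beta')\le\partial_\omega\tilde F(\tilde\beta)\le\delta .$$

Both $|\beta'|$ and the norm of $A$ on $\mathcal B_\ell$ are bounded by constants. So the two derivatives at $\beta'$ differ by at most $CD_\ell$ when $D_\ell\le1$, and then $t\le CD_\ell$. If $D_\ell$ is below a suitable constant, it follows that $|\tilde\beta-\beta_{k_\ell}|\le CD_\ell$. Hence

$$\|r_{k_\ell}-R_\ell\|\le CD_\ell,\qquad\|u_{k_\ell}-R_\ell/\sigma_\ell\|\le CD_\ell. \tag{11}$$

Now $S_\ell-G_\ell=\zeta_\ell-\xi_\ell+\sqrt h\,(u_{k_\ell}-R_\ell/\sigma_\ell)$. As long as (11) holds at all earlier indices, (6) gives

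$$D_\ell^2\le3\delta^2+Ch\sum_{\ell'<\ell}D_{\ell'}^2 .$$

By induction, $D_\ell^2\le3\delta^2(1+Ch)^\ell\le C\sqrt h$ for all $\ell\le J$. For small $h$ this stays below the constant required for (11), so the induction closes. The proposition follows from (11). ∎

### D. Halting time analysis

*Proof of Theorem 1.* Put $\epsilon_0=\frac13\min\{\mathbb P[V>0],\mathbb P[V<0]\}$. Every margin $y\langle\beta,x\rangle$ is a multiple of $V$ plus an independent centered Gaussian. It is therefore nonpositive with probability at least $3\epsilon_0/2$.

Halfspaces on the signal indices have VC dimension $d=o(m)$. By the uniform law of large numbers, whp every $\beta$ supported there has empirical risk at least $\epsilon_0$. So $k_0$ exists and $\mathcal E_{k_0}\ge\epsilon_0$.

Fix $\epsilon<\epsilon_0$, and apply Section V-C with threshold $\epsilon/2$ and small $h$. Let $\ell^*=\min\{\ell:\sigma_\ell^2<\epsilon\}$. If $\ell<\ell^*$ is live, Proposition 2 and Lemma 4 show that $\ell+1$ is live. Thus $\ell^*$ is finite and live, and $\mathcal E_{k_{\ell^*}}\le2\epsilon$.

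Since $\ell^*b\le k_{\ell^*}\le\ell^*b+d$, Proposition 1 gives whp

$$|KL/m-\tau(h,\epsilon)|\le C\epsilon\log(e/\epsilon),$$

where $C$ depends only on $a$. After doubling $C$, the same holds with $\bar\tau(\epsilon)=\limsup_{h\downarrow0}\tau(h,\epsilon)$ in place of $\tau(h,\epsilon)$.

The variable $K$ does not depend on $\epsilon$, and these events intersect for any two values of $\epsilon$ when $m$ is large. Hence $\bar\tau(\epsilon)$ is Cauchy as $\epsilon\downarrow0$, and $KL/m$ converges in probability to its limit. ∎

**Proposition 3.** *We have $\tau\le\kappa$.*

*Proof.* Put $s_\ell=h\sum_{\ell'<\ell}\sigma_{\ell'}^{-2}$. For $\ell'<\ell$, Lemma 1 gives

$$0=\mathbb ER_\ell G_{\ell'}=\mathbb ER_\ell\xi_{\ell'}+\frac{\sqrt h}{\sigma_{\ell'}}\mathbb ER_\ell R_{\ell'}\ge\mathbb E\Big[R_\ell\Big(\xi_{\ell'}+\frac{\sqrt h}{\sigma_{\ell'}}\Big)\Big].$$

Multiply by $\sqrt h/(\sigma_{\ell'}\sqrt{s_\ell})$ and sum over $\ell'<\ell$. The weights are deterministic and their squares sum to one. We obtain $\mathbb ER_\ell(\sqrt{s_\ell}+\xi)\le0$ for a standard normal $\xi$ independent of $V$. For $\ell=0$ this holds with $\xi=\xi_0$.

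Since $\mathbb ER_\ell V=0$, for all $\alpha$ and all $\gamma\ge0$ we get

$$\sigma_\ell^2=\mathbb ER_\ell\le\mathbb E\big[R_\ell\big(1-\alpha V-\gamma(\sqrt{s_\ell}+\xi)\big)_+\big].$$

The Cauchy–Schwarz inequality yields $\sigma_\ell^2\le Q(s_\ell)$. Therefore

$$h=\sigma_\ell^2(s_{\ell+1}-s_\ell)\le Q(s_\ell)(s_{\ell+1}-s_\ell).$$

The function $Q$ is nonincreasing with values in $[0,1]$, and $s_{\ell+1}-s_\ell\le h/\epsilon$ for $\ell<\ell^*$. Summing over $\ell<\ell^*$ gives $h\ell^*\le\int_0^\infty Q+h/\epsilon$. Let $h\downarrow0$ and then $\epsilon\downarrow0$. ∎

### E. Sparsity and generalization error

We use the elementary bounds $\psi(z)\ge z_-^2/2$ and $|\psi'(z)|\le1+|z|$. They show that $\mathcal H$ is continuous and tends to infinity as $|w|\to\infty$.

Write $\beta^\perp=\beta-\langle\beta,\theta\rangle\theta$ and $w(\beta)=\langle\beta,\theta\rangle/|\beta^\perp|$. Whp $v$ has entries of both signs, so $\beta^\perp\ne0$ for every separating $\beta$.

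**Proposition 4.** *Fix $M,\epsilon>0$. Whp every separating $\beta$ with $\|\beta\|_0\le Mm/L$ satisfies*

$$\mathcal H(w(\beta))\le\|\beta\|_0L/m+4\epsilon .$$

*Proof.* Fix an interval $\mathcal I\subset\mathbb R$. Put $U_i=\sup_{w\in\mathcal I}wv_i\in(-\infty,\infty]$, and define $U$ from $V$ in the same way. For $t>0$, let

$$\psi_t(z)=-\log\mathbb Ee^{-t(z+\xi)_-}.$$

Then $0\le\psi_t\uparrow\psi$ as $t\to\infty$. Since $\mathbb E\psi(U)<\infty$, we can fix $t$ with $\mathbb E\psi_t(U)\ge\mathbb E\psi(U)-\epsilon$.

For a fixed unit vector $\omega\perp\theta$, the vector $A\omega$ is standard Gaussian and independent of $v$. Hence the variable

$$X_\omega=\sum_i\big[\psi_t(U_i)-t\,(U_i+(A\omega)_i)_-\big]$$

satisfies $\mathbb Ee^{X_\omega}=1$.

For each support of size $k\le Mm/L$, the vectors $\beta^\perp$ fill a subspace of dimension at most $k$, and each has at most $k+d$ nonzero entries. Take a $1/L$-net of its unit sphere. By (2) and Markov's inequality, whp $X_\omega\le kL+\epsilon m$ for all $k$ and all corresponding net points.

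Suppose that $\beta$ separates the sample, $\|\beta\|_0=k$ and $w(\beta)\in\mathcal I$. Then $U_i+(A\beta^\perp)_i/|\beta^\perp|>0$ for all $i$. By Lemma 2(c), the nearest net point $\omega$ satisfies $\sum_i(U_i+(A\omega)_i)_-\le Cm/L$. The law of large numbers now gives

$$\mathbb E\psi(U)\le kL/m+3\epsilon .$$

For $\mathcal I=\pm[B,\infty)$ with $B$ large, this is impossible, since $\mathbb E\psi(U)\ge\frac12B^2\min\{\mathbb EV_-^2,\mathbb EV_+^2\}$. Finally, cover $[-B,B]$ by finitely many intervals so short that $\mathcal H(w)\le\mathbb E\psi(U)+\epsilon$ on each. ∎

*Proof of Theorem 2.* Since $K_{\min}\le K\le M_0m/L$, Proposition 4 gives the bound on $K_{\min}$, and hence $H\le\tau$. By Proposition 3, it remains to prove $\kappa\le C_0H$.

Let $w^*$ minimize $\mathcal H$, and put $W=w^*V$. Then $\mathbb EW_-^2\le2H$. Also $\mathbb P[W\le1]\le6H$, because $\psi(1)>1/6$. Since $|W|$ is half-normal or zero, $\mathbb P[|W|\le z]\le z\,\mathbb P[|W|\le1]$ for $z\ge1$. Consequently,

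$$\mathbb P[W\le z]\le6H(1+z)\quad\text{for all }z\ge0 .$$

For $s\le1$, we have $Q(s)\le\mathbb E(1-W)_+^2\le16H$.

For $s>1$, take $\alpha=w^*/s$ and $\gamma=2/\sqrt s$, and put $Y=(-1-2\xi/\sqrt s)_+$. The residual is at most $Y\mathbf 1\{W\le sY\}+W_-/s$. Since $Y$ and $W$ are independent,

$$Q(s)\le12H\,\mathbb E[Y^2(1+sY)]+4H/s^2\le CH\,(e^{-s/8}+s^{-2})$$

with an absolute constant $C$. Integration finishes the proof. ∎

*Proof of Theorem 3.* Put $\hat w=w(\beta_K)$. Theorem 1 and Proposition 4 give whp

$$\mathcal H(\hat w)\le\tau+o(1). \tag{12}$$

On a new observation, the margin is a positive multiple of $\hat wV+\xi$. By Jensen's inequality,

$$\mathcal R(\mathrm{sgn}f_{D,K})=1-\mathbb E\Phi(\hat wV)\le1-e^{-\mathcal H(\hat w)},$$

which proves the upper bound.

By (12), whp $|\hat w|\le B$ for a constant $B=B(\eta_0)$. Given $\langle\theta,x\rangle=z$, the classifier therefore outputs each label with probability at least $\Phi(-B|z|)$. Its excess error is at least $\mathbb E\big[|2\eta_0(\xi)-1|\,\Phi(-B|\xi|)\big]$, which is positive unless $\eta_0=1/2$ almost everywhere. ∎

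*Proof of Corollary 1.* Here $V$ is centered. By Jensen's inequality, $H=\psi(0)=\log2$, and $\alpha=0$ is optimal in $Q$. The bound $(1-z)_+^2\le e^{-2z}$ with $\gamma=\sqrt s/2$ gives $Q(s)\le e^{-s/2}$, so $\kappa\le1$.

For $s>0$ the optimal $\gamma$ is positive. The residual is $\gamma(z-\xi)_+$ with $z=1/\gamma-\sqrt s$. Since $\mathbb E\,\xi(z-\xi)_+=-\Phi(z)$, Lemma 1 gives

$$\sqrt s=\Phi/M_1,\qquad\gamma=M_1/M_2,\qquad Q(s)=M_1^2/M_2 .$$

The function $M_1$ is log-concave with $M_1'=\Phi$, and $\Phi/M_1$ decreases from $\infty$ to $0$. Its derivative is $-(\Phi^2-\varphi M_1)/M_1^2$. Substitution in $\kappa=\int_0^\infty Q(s)\sqrt s\,d\sqrt s$ gives the formula. ∎

*Proof of Corollary 2.* For $w>0$,

$$\mathcal H(w)=(1-p)\,\mathbb E\psi(w|\xi|)+p\,\mathbb E\psi(-w|\xi|)\le C/w+Cp(1+w^2).$$

Taking $w=p^{-1/3}$ gives $H\le Cp^{1/3}$. Theorems 2 and 3 then give both upper bounds.

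Conversely, $\mathcal H(w)\ge pw^2/2$ for all $w$. So (12) implies $|\hat w|\le B:=Cp^{-1/3}$ whp, and

$$\mathcal R(\mathrm{sgn}f_{D,K})\ge\mathbb E\Phi(-B|\xi|)=\pi^{-1}\arctan(1/B)\ge cp^{1/3}.$$

Theorem 3 now forces $\tau\ge cp^{1/3}$. ∎

The proof of Theorem 4 is given in the Appendix.

## VI. Conclusion

On a Gaussian dictionary, FCGBoosting with the squared hinge halts after $(\tau+o(1))m/\log(n/m)$ iterations. Its output is within an absolute constant of the sparsest separating classifier, and within 3.6% for random labels. Early stopping remains necessary for consistency, since label noise $p$ otherwise leads to a test error of order $p^{1/3}$.

We do not have a closed form for $\tau$. The results are asymptotic, and the proofs do not cover correlated or bounded dictionaries, or the proportional regime $n\asymp m$.

## Appendix: Proof of Theorem 4

For random labels, $A$ is a standard Gaussian matrix. With the square loss, $A\beta_k$ is the orthogonal projection of $\mathbf 1$ onto the span of the selected columns. By Lemma 2(a), each step multiplies the risk by at most $1-(1-o(1))\lambda^2$. So for $1\le k\le Mm/L$, the vector $A\beta_k$ is nonzero, and the sine of its angle with $\mathbf 1$ is

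$$\|\mathbf 1-A\beta_k\|_m\le e^{-kL/m+o(1)} .$$

For each fixed set of $k$ columns, Gram–Schmidt orthogonalization gives a uniformly random isometry from $\mathbb R^k$ onto their span. It maps each point of a fixed $1/L$-net to a uniform point of the sphere $\{\|z\|_m=1\}$. By (2), there are at most $e^{kL+o(m)}$ such points in total. If $A\beta_k\ge0$, then one of them satisfies

$$\|z_-\|_m\le1/L,\qquad\sin\vartheta\le s:=e^{-kL/m+o(1)}, \tag{13}$$

where $\vartheta$ is its angle with $\mathbf 1$.

Write a uniform point as $z=\cos\vartheta\,\mathbf 1+\sin\vartheta\,\omega$. Here $\omega$ is uniform on the unit sphere of $\mathbf 1^\perp$ and independent of $\vartheta$. The density of $\vartheta$ is proportional to $\sin^{m-2}\vartheta$, so $\mathbb P[\sin\vartheta\le t]\le C\sqrt m\,t^{m-2}$.

If (13) holds and $\sin\vartheta>s/2$, then $\sin\vartheta\ge e^{-M}/3$ for large $m$, and hence

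$$\|(\omega+3e^M\mathbf 1)_-\|_m\le3e^M/L .$$

The left side is 1-Lipschitz in $\omega$ and converges in probability to $(\mathbb E(\xi+3e^M)_-^2)^{1/2}>0$. By concentration on the sphere [18], this inequality has probability at most $e^{-cm}$, where $c=c(M)>0$.

Thus (13) has probability at most

$$C\sqrt m\,s^{m-2}\big(2^{2-m}+e^{-cm}\big)\le e^{-kL-c'm}$$

for some $c'>0$ and large $m$. A union bound over the net points and over $k$ completes the proof. ∎
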